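# A Sharp Lower Bound on $\bar\chi$ for Connected Matrices and a Stretched Exponential Lower Bound on $\Delta/\delta$ for Matrices in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small the condition measures that extend Tardos' Theorem to real number data can be. We first prove that the Vavasis-Ye measure satisfies $\bar\chi(A)\ge\sqrt n$ for every real matrix $A$ with $n$ columns whose column matroid is connected. Some column scaling attains this value if and only if the matroid is series-parallel. We then consider the ratio $\Delta(A)/\delta(A)$ of the largest to the smallest nonzero subdeterminant in absolute value. If every $m$ columns of $A\in\mathbb R^{m\times n}$ are linearly independent and $k:=\min\{m,n-m\}\ge2$, this ratio is at least $\exp(c_0\sqrt k)$, where $c_0>0$ is an absolute constant.

**Keywords:** linear programming, condition measures, subdeterminants, series-parallel networks, general position

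**AMS Subject Classification:** 90C05, 15A12, 15A15, 05B35

## 1 Introduction

Consider the linear programming (LP) problems
$$(P):\ \min\{c^Tx:Ax=b,\ x\ge0\},\qquad (D):\ \max\{b^Ty:A^Ty\le c\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank and $n>m\ge1$. For integer data, Tardos [19] solved them in a number of arithmetic operations depending only on $A$. With real data, the bit size of $A$ has to be replaced by something else. Vavasis and Ye [22] used the condition measure $\bar\chi(A)$. Ho and Tunçel [10] carried Tardos' own scheme over to real data using $\Delta(A)/\delta(A)$, the ratio of the largest to the smallest absolute value of a nonzero subdeterminant. They also bounded Hoffman constants and the sensitivity of optimal solutions in terms of these measures. Dadush, Natura and Végh [7] later obtained a Tardos type scheme governed by $\bar\chi(A)$. Dadush, Huiberts, Natura and Végh [6] replaced $\bar\chi(A)$ by $\bar\chi^*(A)$, its infimum over column scalings.

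All these guarantees improve as the measures decrease, so it is natural to ask which real matrices make them small. Ho and Tunçel record that $\bar\chi(A)\ge1$, and give totally unimodular matrices with $\bar\chi(A)=\Theta(\sqrt{mn})$. Lower bounds are also known for other specific families [3], for random matrices [17, 24], and for matrices with very many pairwise nonparallel columns [12]. We give two lower bounds that hold for all real matrices satisfying a combinatorial hypothesis. Neither can be avoided by row operations or column scaling.

The first concerns *connected* matrices, those whose LP problems do not split into independent blocks. We prove that
$$\bar\chi(A)\ge\sqrt n\qquad\text{for every connected }A$$
(Theorem 3.3). For connected $A$, we have $\bar\chi^*(A)=\sqrt n$ exactly when the column matroid is series-parallel (Theorem 4.2). This determines which connected matrices can be scaled to be best conditioned. It also makes deciding whether $\bar\chi(A)\le K$ fixed-parameter tractable in $K$, although approximating $\bar\chi$ is NP-hard [21].

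The best bound we could extract from earlier work is $\bar\chi(A)\ge(2n)^{1/4}$, which follows from a theorem of Lemos and Oxley [13] (see Section 2). Our inequality is a counterpart of the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [9] that some basis $B$ always has $\|A_B^{-1}A\|\le\sqrt n$. Weighted series-parallel networks were proposed as the extremal examples for that conjecture by Nesterenko [15], and the construction in Section 4 follows his.

The second bound concerns matrices in *general position*, meaning that every $m$ columns are linearly independent. This holds for almost all real matrices. With $k:=\min\{m,n-m\}\ge2$, we prove that
$$\frac{\Delta(A)}{\delta(A)}\ge\exp(c_0\sqrt k)\qquad\text{for every }A\text{ in general position}$$
(Theorem 6.1). Hence, in general position, a bound on the Ho-Tunçel measure forces one of $(P)$, $(D)$ to have dimension $O(1+\log^2(\Delta/\delta))$.

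For integer matrices, restrictions on the dimensions of general position matrices with small subdeterminants were found by Artmann et al. [1] and by Kriepke, Kyureghyan and Schymura [11]. Their arguments depend on integrality. For real matrices, the question is a high-dimensional form of Heilbronn's triangle problem. There, Zakharov [25] obtained, for fixed $m$, a power of $n$ whose exponent grows like $\log m$. We know of no earlier stretched exponential bound for real matrices with $n=2m$.

Balan and Wang [2] conjectured, in the language of phase retrieval, that $\bar\chi$ itself is exponential in $m$ for all $m\times(2m-1)$ matrices in general position. We do not prove this, and our second bound does not imply it. For $n=2m$, the least value of $\log(\Delta/\delta)$ in general position is now known to lie between the orders $\sqrt m$ and $m$; we do not close this gap.

Both proofs use optimality conditions. For $\bar\chi$, we compare a worst basis with its neighbours and add up the resulting inequalities. For $\Delta/\delta$, we show that nearly equal subdeterminants would force all the inverses in a family of symmetric matrices to have entries of nearly equal magnitude, which is impossible.

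Section 2 fixes notation. Sections 3 and 4 prove the bound on $\bar\chi$ and settle the case of equality. Section 5 contains the analytic estimate behind the bound on $\Delta/\delta$. Section 6 derives that bound, examines how far it could be improved, and ends with integer and totally unimodular data.

## 2 Condition Measures and Tableaux

Unmarked norms are 2-norms, $\|\cdot\|_F$ is the Frobenius norm, and $\langle G,H\rangle:=\operatorname{tr}(G^TH)$. We write $e$ for the all ones vector, $e_i$ for the unit vectors, and $\mathcal R(\cdot)$ for the range. Logarithms are natural. Let $\mathcal D$ be the set of positive definite diagonal $n\times n$ matrices, and let
$$\bar\chi(A):=\sup_{D\in\mathcal D}\|A^T(ADA^T)^{-1}AD\|,\qquad \bar\chi^*(A):=\inf_{D\in\mathcal D}\bar\chi(AD).$$
Let $\mathcal B(A)$ be the set of bases, that is, of $m$-sets $B$ with $A_B$ nonsingular.

**Proposition 2.1** *(Vavasis and Ye [22], Todd, Tunçel and Ye [20])*
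$$\bar\chi(A)=\max\{\|A_B^{-1}A\|:B\in\mathcal B(A)\}.$$

Every $z\in\mathcal R(A^T)$ satisfies $z=(A_B^{-1}A)^Tz_B$. So $\bar\chi(A)^2$ is the least $\gamma$ such that
$$\|z\|^2\le\gamma\|z_B\|^2\qquad\text{for all }z\in\mathcal R(A^T),\ B\in\mathcal B(A).\tag{1}$$
We call $B$ a *worst basis* if it attains the maximum in Proposition 2.1. Equivalently, (1) with $\gamma=\bar\chi(A)^2$ is tight for $B$ and some $z\ne0$.

The *tableau* of a basis $B$ with complement $N$ is $T:=A_B^{-1}A_N$. Its rows are indexed by $B$ and its columns by $N$. We have $\|A_B^{-1}A\|^2=1+\|T\|^2$. For $I\subseteq B$ and $J\subseteq N$ of equal size,
$$|\det T_{I,J}|=\frac{|\det A_{(B\setminus I)\cup J}|}{|\det A_B|}.\tag{2}$$

The *graph* of $T$ has vertex set $B\cup N$ and an edge $ij$ whenever $T_{ij}\ne0$. The vertex sets of its components do not depend on $B$; they are the components of the column matroid [16]. We call them the *blocks* of $A$, and call $A$ *connected* if it has only one block.

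Let $\Delta(A)$ and $\delta(A)$ be the largest and smallest absolute values of the nonzero subdeterminants of $A$. We shall bound the quantity
$$\theta(A):=\frac{\max_{B\in\mathcal B(A)}|\det A_B|}{\min_{B\in\mathcal B(A)}|\det A_B|}\le\frac{\Delta(A)}{\delta(A)}.$$
It is invariant under row operations, and equals $\Delta(A)/\delta(A)$ when $A=[I|T]$.

For comparison with the next section, suppose $A$ has a circuit with $p$ elements. Choose a basis containing all of them except one on which the linear dependence is smallest in absolute value. The tableau then has a column with $p-1$ entries of magnitude at least one, so $\bar\chi(A)^2\ge p$. Dually, a cocircuit with $q$ elements gives $\bar\chi(A)^2\ge q$. Lemos and Oxley [13] proved that a connected matroid has a circuit and a cocircuit with $pq\ge2n$. This gives $\bar\chi(A)\ge(2n)^{1/4}$.

## 3 Worst Bases and $\bar\chi$

Until the end of the proof of Theorem 3.3, $A$ is connected and $B$ is a worst basis. Let $T$ be its tableau, with columns $t_j$, $j\in N$. Define
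$$\lambda:=\|T\|^2=\bar\chi(A)^2-1>0,\qquad Q:=\lambda I-TT^T.$$
Then $Q$ is positive semidefinite and singular.

The vectors in $\mathcal R(A^T)$ are those of the form $(z_B,z_N)=(y,T^Ty)$. If $T_{ij}\ne0$, then $B':=(B\setminus\{i\})\cup\{j\}$ is a basis, and (1) for $B'$ reads
$$y^TQy+(\lambda+1)\left[(t_j^Ty)^2-y_i^2\right]\ge0\qquad\text{for all }y.\tag{3}$$
If equality holds for some $y\ne0$, then $B'$ is a worst basis too.

**Lemma 3.1** *Let $u\ne0$ satisfy $Qu=0$, and let $v:=T^Tu$. Then $u$ and $v$ have no zero entries, and $u_iT_{ij}v_j>0$ whenever $T_{ij}\ne0$. Moreover, $Q$ has rank $m-1$.*

**Proof**
Suppose $T_{ij}\neq0$. Put $\tau:=v_j/T_{ij}$ and $y:=u-\tau e_i$. Then $t_j^Ty=0$ and $y^TQy=\tau^2Q_{ii}\le\lambda\tau^2$. By (3),
$$(\lambda+1)(u_i-\tau)^2\le\lambda\tau^2.$$
If $v_j=0$, this gives $u_i=0$. If $v_j\ne0$, it gives $|u_i/\tau-1|<1$, and hence $u_iT_{ij}v_j>0$.

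So along each edge of the graph of $T$, the numbers $u_i$ and $v_j$ are both zero or both nonzero. The graph is connected and $u\ne0$, so none of them is zero. A null space of dimension two or more would contain a nonzero vector with a zero entry. Therefore $Q$ has rank $m-1$. □

Fix such $u$ and $v$, and let $Q^\dagger$ be the pseudoinverse of $Q$. For $i\in B$ and $j\in N$, define
$$d_{ij}:=\frac{e_i}{u_i}-\frac{t_j}{v_j}.$$
Since $u^Td_{ij}=0$, we have $d_{ij}\in\mathcal R(Q)$.

**Lemma 3.2** *If $T_{ij}\ne0$, then*
$$(\lambda+1)\,d_{ij}^TQ^\dagger d_{ij}\le\frac1{u_i^2}-\frac1{v_j^2}.\tag{4}$$
*If equality holds, then $(B\setminus\{i\})\cup\{j\}$ is a worst basis.*

**Proof**
Write $d:=d_{ij}$ and $r:=d^TQ^\dagger d\ge0$, and let $g$ be the right-hand side of (4). For $s\in\mathbb R$, take $y:=Q^\dagger d+su$ and $a:=y_i/u_i$. As $s$ varies, $a$ takes every real value. We have $y^TQy=r$ and $d^Ty=r$, so $t_j^Ty=v_j(a-r)$. Thus (3) says that
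$$\varphi(a):=r+(\lambda+1)\left[v_j^2(a-r)^2-u_i^2a^2\right]\ge0\qquad\text{for all }a\in\mathbb R.$$

If $r=0$, then $\varphi(1)\ge0$ gives $g\ge0$, which is (4). Equality in (4) gives $\varphi(1)=0$, and the corresponding $y$ is nonzero.

If $r>0$, then $v_j^2>u_i^2$, since otherwise $\varphi(a)\to-\infty$ as $a\to+\infty$. So $g>0$, and the minimum of $\varphi$ is $r-(\lambda+1)r^2/g$. This proves (4). In the case of equality the minimum is zero, and the minimizing $y$ is nonzero because $d^Ty=r$. □

**Theorem 3.3** *If $A\in\mathbb R^{m\times n}$ is connected, then $\bar\chi(A)\ge\sqrt n$. If equality holds, then every basis of $A$ is a worst basis.*

**Proof**
Let $\pi_{ij}:=u_iT_{ij}v_j$. By Lemma 3.1, $\pi_{ij}$ is positive on the edges of the graph of $T$ and zero elsewhere. From $Tv=\lambda u$ and $T^Tu=v$ we get
$$\sum_{j\in N}\pi_{ij}=\lambda u_i^2,\qquad\sum_{i\in B}\pi_{ij}=v_j^2.$$
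It follows that
$$\sum_{i,j}\pi_{ij}\left(\frac1{u_i^2}-\frac1{v_j^2}\right)=\lambda m-(n-m),$$
and
$$\sum_{i,j}\pi_{ij}d_{ij}d_{ij}^T=\lambda\sum_ie_ie_i^T-\sum_{i,j}T_{ij}\left(e_it_j^T+t_je_i^T\right)+\sum_jt_jt_j^T=\lambda I-2TT^T+TT^T=Q.$$
Multiply (4) by $\pi_{ij}$ and sum over the edges. Since $\operatorname{tr}(Q^\dagger Q)=m-1$, we obtain
$$(\lambda+1)(m-1)\le\lambda m-(n-m),$$
which is $n\le\lambda+1=\bar\chi(A)^2$.

If $\bar\chi(A)^2=n$, then (4) is tight on every edge. By Lemma 3.2, a single exchange therefore leads from any worst basis to another worst basis. Any two bases are joined by a sequence of single exchanges, so all bases are worst. □

**Corollary 3.4** *Let $A$ have full row rank. Every block of $A$ has at most $\bar\chi^*(A)^2$ columns. Given $K\ge1$, one can decide whether $\bar\chi(A)\le K$ in $2^{K^2}\operatorname{poly}(n)$ arithmetic operations and comparisons.*

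**Proof**
Every tableau is block diagonal. So $\bar\chi(A)$ is the maximum of its values on the blocks, counting a block with one column as 1. Column scaling does not change the blocks, and the first claim follows from Theorem 3.3.

For the second claim, find the blocks from one tableau, and answer "no" if some block has more than $K^2$ columns. Otherwise each block has at most $2^{K^2}$ tableaux $T$. For each of them, test by Gaussian elimination whether $(K^2-1)I-TT^T$ is positive semidefinite. □

## 4 Series-Parallel Networks and the Case of Equality

A *two-terminal series-parallel network* is either a single edge whose ends are the terminals, or the series or parallel composition of two such networks. We call a connected matroid on $n\ge2$ elements *series-parallel* if it is the cycle matroid of the parallel composition of one edge with such a network on $n-1$ edges. We use two classical facts (Brylawski [4]; see also Oxley [16]).

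- A connected matroid on at least two elements is series-parallel if and only if it has no minor isomorphic to $U_{2,4}$ or $M(K_4)$.
- Any two full row rank real representations of a graphic matroid differ by row operations and multiplication of columns by nonzero scalars.

Fix $n$, and orient the edges of a two-terminal network arbitrarily. Given potentials on the vertices, let $p_\ell$ be the potential difference along the edge $\ell$, and let $\tau$ be the difference between the terminals. For edge weights $w$ and an edge set $F$, define
$$q_F:=n\sum_{\ell\in F}w_\ell p_\ell^2-\sum_\ell w_\ell p_\ell^2.$$
A *separating forest* is a spanning forest with exactly two components, each containing one terminal.

**Lemma 4.1** *Every two-terminal series-parallel network with $s\le n-1$ edges has positive weights such that, for all potentials,*

*(i) $q_F\ge(n-s)\tau^2$ for every spanning tree $F$;*

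*(ii) $q_F\ge-s\tau^2$ for every separating forest $F$.*

**Proof**
For a single edge take $w=1$. Now suppose the network is composed of two networks with $s_1$ and $s_2$ edges, both weighted by induction.

For a parallel composition, keep the weights. A spanning tree consists of a spanning tree of one part, say the first, and a separating forest of the other. This gives the coefficient $(n-s_1)-s_2=n-s$. A separating forest consists of two separating forests, which gives $-s_1-s_2=-s$.

For a series composition, put $\sigma:=s(n-s)>0$ and multiply the weights of part $i$ by $\sigma/(s_i(n-s_i))$. The coefficients in (i) and (ii) for that part become $\sigma/s_i$ and $-\sigma/(n-s_i)$. The terminal differences of the parts satisfy $\tau_1+\tau_2=\tau$. For nonzero $a_1,a_2$ with $a_1+a_2>0$, we have
$$a_1\tau_1^2+a_2\tau_2^2\ge\frac{\tau^2}{1/a_1+1/a_2}.$$
A spanning tree consists of two spanning trees, and we get the coefficient $\sigma/(s_1+s_2)=n-s$. A separating forest consists of a spanning tree of one part, say the first, and a separating forest of the other. Here $a_1+a_2>0$ because $s_1<n-s_2$. We get the coefficient $\sigma/(s_1-(n-s_2))=-s$. □

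**Theorem 4.2** *Let $A\in\mathbb R^{m\times n}$ be connected. The infimum defining $\bar\chi^*(A)$ is attained. It equals $\sqrt n$ if and only if the column matroid of $A$ is series-parallel.*

**Proof**
Let $T$ be a tableau of $A$, and suppose $T_{ij}\ne0$. Then $T_{ij}D_{jj}/D_{ii}$ is an entry of a tableau of $AD$, and its reciprocal is an entry of the tableau obtained by pivoting on it. By connectivity, a bound on $\bar\chi(AD)$ therefore bounds all ratios of diagonal entries of $D$. Also, $\bar\chi(AD)$ is continuous in $D$ and invariant under scalar multiples of $D$. So the infimum is attained.

Suppose the matroid is series-parallel. Weight the network on $n-1$ edges and the remaining edge by Lemma 4.1. The calculation for a parallel composition shows that $q_F\ge0$ for every spanning tree $F$ of the whole graph. By the second fact above, there is $D\in\mathcal D$ such that, for a suitable orientation, $\mathcal R(DA^T)$ consists of the vectors $(\sqrt{w_\ell}\,p_\ell)_\ell$. Then $q_F\geq0$ is (1) for $AD$ with $\gamma=n$. With Theorem 3.3, this gives $\bar\chi^*(A)=\sqrt n$.

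Conversely, suppose that $\bar\chi(A)=\sqrt n$ after scaling. By Theorem 3.3 and Lemma 3.1, every tableau can be made nonnegative by changing the signs of rows and columns. Given a basis of a minor, some submatrix of a tableau of $A$ is a tableau of the minor for that basis.

A $U_{2,4}$ minor would thus give a nonsingular submatrix $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ with nonzero entries. Changing signs of columns of $A$ and reordering, we may assume $a,b,c,d>0$ and $ad>bc$. Pivoting on $a$ turns this submatrix into
$$\begin{pmatrix}1/a&b/a\\-c/a&d-bc/a\end{pmatrix}.$$
The product of these four entries is negative, and sign changes of rows and columns preserve it. This is a contradiction.

For an $M(K_4)$ minor, take a star as the basis. After reordering, we obtain a $3\times3$ submatrix $S$ with zero diagonal and nonzero off-diagonal entries. It is singular, since the three edges outside the star form a circuit. But once $S$ has been made nonnegative, $\det S=S_{12}S_{23}S_{31}+S_{13}S_{21}S_{32}>0$. This is again a contradiction. Hence the matroid is series-parallel. □

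Series-parallel matroids exist for all $1\le m<n$; for example, take a cycle with $m+1$ edges and add parallel edges. So Theorem 3.3 is sharp for every $m$ and $n$.

## 5 Cauchy-Binet Formula and the Oscillation of a Log-Determinant

In this section $n=2k$, and $R$ is a real symmetric orthogonal $n\times n$ matrix with trace zero. For $x\in\mathbb R^n$, write $X:=\operatorname{Diag}(x)$. Define
$$K(\rho):=\{x:\|x\|_\infty\le\rho,\ e^Tx=0\},\qquad f(x):=\log|\det(R+X)|,$$
$$\operatorname{osc}(R):=\max_{K(1/2)}f-\min_{K(1/2)}f.$$

**Proposition 5.1** *Let $A\in\mathbb R^{k\times2k}$ satisfy $AA^T=I$, and let $R:=2A^TA-I$. For $\|x\|_\infty<1$,*
$$\exp f(x)=\sum_{|B|=k}(\det A_B)^2\prod_{i\in B}(1+x_i)\prod_{i\notin B}(1-x_i).\tag{5}$$
*If $A$ is in general position, then $\operatorname{osc}(R)\le2\log\theta(A)+\log(n+1)$.*

**Proof**
We have $(R+X)R=(I-X)+2XA^TA$. The determinant of this matrix is
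$$\det(I-X)\det\left(I+2A(I-X)^{-1}XA^T\right)=\det(I-X)\det\left(A(I+X)(I-X)^{-1}A^T\right).$$
The Cauchy-Binet formula gives (5).

Without the factors $(\det A_B)^2$, the sum in (5) equals $2^nP(x)$. Here $P(x)$ is the probability of exactly $k$ successes in independent trials with success probabilities $(1+x_i)/2$. If $e^Tx=0$, the mean number of successes is the integer $k$. Darroch [8] proved that an integer mean of such a distribution is also its mode. Hence
$$\frac1{n+1}\le P(x)\le1\qquad\text{for }x\in K(1/2).\tag{6}$$
In general position, all the factors $(\det A_B)^2$ are within a ratio $\theta(A)^2$ of one another. The bound follows. □

We shall show that $\operatorname{osc}(R)$ is at least of order $\sqrt n$. For $\|x\|_\infty\le1/2$, let
$$M(x):=(R+X)^{-1},\qquad H(x)_{ij}:=M(x)_{ij}^2.$$
Then $M(x)$ is symmetric, $\|M(x)\|\le2$, and
$$\frac{\partial f}{\partial x_i}(x)=M(x)_{ii},\qquad\nabla^2f(x)=-H(x).$$
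The matrix $H(x)$ is symmetric and entrywise nonnegative. Its row sums are
$$r_i(x):=\left(M(x)^2\right)_{ii}\le4,$$
so $\|H(x)\|\le4$. From $M(x)-M(y)=M(x)(Y-X)M(y)$ we also get
$$\|M(x)-M(y)\|_F\le4\|x-y\|.\tag{7}$$

**Lemma 5.2** *For every $x\in K(1/4)$, we have $\operatorname{tr}H(x)\le60\operatorname{osc}(R)$.*

**Proof**
Write $M:=M(x)$ and $\nabla f(x)=g+ae$, where $e^Tg=0$. Since $|M_{ii}|\le2$, we have $\|g\|_\infty\le4$, so $x+g/16\in K(1/2)$. By Taylor's theorem,
$$\operatorname{osc}(R)\ge f(x+g/16)-f(x)\ge\frac{\|g\|^2}{16}-\frac{2\|g\|^2}{256}\ge\frac{\|g\|^2}{20}.$$

To bound $a$, use $I-X^2=(R-X)(R+X)+XR-RX$. Since $X$, $R$ and $M$ are symmetric, $\operatorname{tr}(XRM)=\operatorname{tr}(RXM)$. Therefore
$$\sum_i(1-x_i^2)(g_i+a)=\operatorname{tr}\left((I-X^2)M\right)=\operatorname{tr}(R-X)=0.$$
This gives $\frac{15}{16}n|a|\le\sqrt n\,\|g\|$, so $na^2\le2\|g\|^2$. Hence $\operatorname{tr}H(x)=\|g\|^2+na^2\le3\|g\|^2$. □

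The next lemma is the main step. A small oscillation does not directly bound the Hessian at a given point. However, it produces one nearby point where the Hessian is bounded from above, and another where it is bounded from below. Finding such points by quadratic penalties is a standard device in the theory of viscosity solutions [5]. Curvature of order $n^{-1/2}$ should account for a total change of order $\sqrt n$, as in Subag's algorithm for spin glasses [18].

**Lemma 5.3** *Consider a sequence of matrices $R$ with $n\to\infty$ and $\operatorname{osc}(R)=o(\sqrt n)$, and a sequence of points $z\in K(1/8)$. Then*
$$\sum_{i,j}\left(|M(z)_{ij}|-\frac1{\sqrt n}\right)^2\le2\sum_i\left(r_i(z)-1\right)^2+o(n).\tag{8}$$

**Proof**
Let $\omega:=1+\operatorname{osc}(R)$ and $\mu:=\omega^{1/2}n^{-3/4}$. Then
$$\omega/\mu=o(n),\qquad\mu^2n=o(1),\qquad\mu\omega=o(1).\tag{9}$$
For each sign, let $x^\pm$ maximize $\pm f(x)-\frac\mu2\|x-z\|^2$ over $K(1/4)$. Comparing with $x=z$ gives $\|x^\pm-z\|^2\le2\omega/\mu=o(n)$. By (7),
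$$\|M(x^\pm)-M(z)\|_F=o(\sqrt n).\tag{10}$$
Since $\|M(x^\pm)+M(z)\|_F\le4\sqrt n$, the Cauchy-Schwarz inequality gives
$$\sum_{i,j}\left|H(x^\pm)_{ij}-H(z)_{ij}\right|=o(n).\tag{11}$$

Let $J$ be the set of indices $i$ with $|x_i^+|<1/4$ and $|x_i^-|<1/4$, and let $\nu:=|J|$. For $i\notin J$, one of $x_i^\pm$ differs from $z_i$ by at least $1/8$. Hence $\nu=n-o(n)$. Let $G^\pm$ be the principal submatrix of $H(x^\pm)$ indexed by $J$, and let $\Pi:=I-ee^T/\nu$, acting on $\mathbb R^J$.

If $h$ is supported on $J$ and $e^Th=0$, then $x^\pm+th\in K(1/4)$ for small $|t|$. The second order optimality conditions show that
$$\Pi(\mu I+G^+)\Pi\quad\text{and}\quad\Pi(\mu I-G^-)\Pi$$
are positive semidefinite. So their inner product is nonnegative. By Lemma 5.2 and the bound on the row sums,
$$-4\le\operatorname{tr}(\Pi G^\pm)=\operatorname{tr}G^\pm-\frac{e^TG^\pm e}{\nu}\le60\omega.$$
Expanding the inner product and using (9), we find
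$$\operatorname{tr}(\Pi G^+\Pi G^-)\le\mu^2n+\mu(60\omega+4)=o(1).$$
Equivalently,
$$\langle G^+,G^-\rangle\le\frac2\nu(G^+e)^T(G^-e)-\frac{(e^TG^+e)(e^TG^-e)}{\nu^2}+o(1).\tag{12}$$

Write $r_i:=r_i(z)$, $\alpha:=\frac1n\sum_ir_i$ and $\beta:=\frac1n\sum_ir_i^2$. The columns of $H(x^\pm)$ outside $J$ have total sum at most $4(n-\nu)=o(n)$. Together with (11), this gives
$$\sum_{i\in J}\left|(G^\pm e)_i-r_i\right|=o(n).$$
All these row sums lie in $[0,4]$. Thus (12) becomes
$$\langle G^+,G^-\rangle\le2\beta-\alpha^2+o(1).$$

For $i,j\in J$, let $C_{ij}:=\min\{G^+_{ij},G^-_{ij}\}$. The entries are nonnegative, so $\sum C_{ij}^2\le\langle G^+,G^-\rangle$. By (11), $\sum C_{ij}=\alpha n+o(n)$. Therefore
$$\sum_{i,j\in J}\left(C_{ij}-\frac1n\right)^2\le2\beta-\alpha^2-2\alpha+1+o(1)=\frac2n\sum_i(r_i-1)^2-(\alpha-1)^2+o(1).$$
Since $|\sqrt{C_{ij}}-n^{-1/2}|\le\sqrt n\,|C_{ij}-1/n|$, it follows that
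$$\sum_{i,j\in J}\left(\sqrt{C_{ij}}-\frac1{\sqrt n}\right)^2\le2\sum_i(r_i-1)^2+o(n).$$

Now $\sqrt{C_{ij}}$ is one of the two numbers $|M(x^\pm)_{ij}|$, and the left-hand side is $O(n)$. By (10), replacing $\sqrt{C_{ij}}$ with $|M(z)_{ij}|$ changes the left-hand side by $o(n)$. Finally, each of the $o(n)$ rows and columns outside $J$ contributes at most $5$ to the left-hand side of (8). □

**Theorem 5.4** *There are absolute constants $c_1>0$ and $n_1$ such that $\operatorname{osc}(R)\ge c_1\sqrt n$ for every real symmetric orthogonal matrix $R$ with trace zero and order $n\ge n_1$.*

**Proof**
Otherwise there is a sequence with $n\to\infty$ and $\operatorname{osc}(R)=o(\sqrt n)$. Choose $s\in\{-1,1\}^n$ with $e^Ts=0$, and put $S:=\operatorname{Diag}(s)$ and $W:=RSR$. The matrix $W$ is orthogonal, so $\|W\|_F^2=n$.

Fix $\epsilon\in(0,1/8]$ independently of $n$. Below, the constants in $O(\cdot)$ are absolute. For $t\in\{-1,0,1\}$, the Neumann series gives, in operator norm,
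$$M(t\epsilon s)=R-t\epsilon W+O(\epsilon^2),\qquad M(t\epsilon s)^2=I-t\epsilon(SR+RS)+O(\epsilon^2).\tag{13}$$
Thus $r_i(t\epsilon s)-1=-2t\epsilon s_iR_{ii}+O(\epsilon^2)$. Lemma 5.2 at $x=0$ gives $\sum_iR_{ii}^2=o(n)$. So the right-hand side of (8) at $z=t\epsilon s$ is $O(\epsilon^4n)+o(n)$. The first error term in (13) has Frobenius norm $O(\epsilon^2\sqrt n)$. Hence
$$\sum_{i,j}\left(|R_{ij}-t\epsilon W_{ij}|-\frac1{\sqrt n}\right)^2\le O(\epsilon^4n)+o(n),\qquad t=-1,0,1.\tag{14}$$

For real numbers $a$ and $b$, we have $|b|=\max\{|a+b|,|a-b|\}-|a|$. Consequently, for every real $h$,
$$b^2\le2\sum_{t=-1}^{1}\left(|a-tb|-h\right)^2.$$
Apply this with $a=R_{ij}$, $b=\epsilon W_{ij}$ and $h=n^{-1/2}$, and sum over $i,j$. By (14),
$$\epsilon^2n\le O(\epsilon^4n)+o(n).$$
For sufficiently small fixed $\epsilon$, this is a contradiction. □

## 6 Matrices in General Position and $\Delta/\delta$

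### 6.1 The Lower Bound

**Theorem 6.1** *There is an absolute constant $c_0>0$ with the following property. Let $A\in\mathbb R^{m\times n}$ have full row rank. Suppose that, for some $k\ge2$, a tableau of $A$ has a $k\times k$ submatrix all of whose square submatrices are nonsingular. Then*
$$\frac{\Delta(A)}{\delta(A)}\ge\theta(A)\ge\exp(c_0\sqrt k).$$
*In particular, this holds if $A$ is in general position and $k=\min\{m,n-m\}\ge2$.*

In matroid terms, the hypothesis says that $A$ has a $U_{k,2k}$ minor.

**Proof**
Let $T'$ be the submatrix, and let $A':=[I|T']\in\mathbb R^{k\times2k}$. Then $A'$ is in general position, and $\theta(A')\le\theta(A)$ by (2). Row operations make the rows of $A'$ orthonormal without changing $\theta(A')$. By Proposition 5.1 and Theorem 5.4,
$$2\log\theta(A)\ge c_1\sqrt{2k}-\log(2k+1)\qquad\text{whenever }2k\ge n_1.$$
This proves the claim for all $k$ beyond an absolute constant.

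For the remaining $k$, take a submatrix $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ of $T'$. Each of the positive numbers $|ad|$, $|bc|$ and $1\cdot|ad-bc|$ is a product of two absolute values of maximal subdeterminants of $[I|T']$. One of the three is the sum of the other two. Hence $\theta(A)\ge\sqrt2$, and it suffices to decrease $c_0$. □

Since the hypothesis is invariant under column scaling, the same bound holds for every $AD$, $D\in\mathcal D$.

**Corollary 6.2** *If $A\in\mathbb R^{m\times n}$ is in general position, then*
$$\min\{m,n-m\}\le\max\left\{1,\ c_0^{-2}\log^2\frac{\Delta(A)}{\delta(A)}\right\}.$$

Problem $(D)$ has $m$ variables, and $(P)$ has $n-m$ variables once its equations are eliminated. So for a general position matrix with $\Delta/\delta$ bounded by a constant, one of the two problems has bounded dimension, and Megiddo's linear time algorithm [14] applies to it.

Applying Theorem 6.1 to a matrix with a row of ones gives a statement of Heilbronn type. If that matrix is not in general position, some simplex has volume zero and there is nothing to prove.

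**Corollary 6.3** *Let $n$ points in $\mathbb R^d$ be given, with $k:=\min\{d+1,n-d-1\}\ge2$. Among the simplices spanned by $d+1$ of the points, the smallest volume is at most $\exp(-c_0\sqrt k)$ times the largest.*

### 6.2 Upper Bounds

The following estimate is a routine union bound, in the spirit of the probabilistic analysis in [20].

**Proposition 6.4** *For $2\le m<n$, there is a matrix $A\in\mathbb R^{m\times n}$ in general position with $\Delta(A)/\delta(A)\le4m\binom nm^{3/2}$.*

**Proof**
Let $A$ have independent standard Gaussian entries, and put $L:=\binom nm$. Each $|\det A_B|$ is distributed as $\xi_1\cdots\xi_m$, where the $\xi_j$ are independent chi variables with $j$ degrees of freedom. Since $\mathbb E(\det A_B)^2=m!$,
$$\Pr\left[|\det A_B|>2\sqrt{L\,m!}\right]\le\frac1{4L}.$$
Also $\Pr[\xi_1\le t]\le\sqrt{2/\pi}\,t$, $\mathbb E\,\xi_2^{-1}=\sqrt{\pi/2}$, and $\mathbb E\,\xi_j^{-1}\le(j-2)^{-1/2}$ for $j\ge3$. Hence
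$$\Pr\left[|\det A_B|\le\frac{\sqrt{m!}}{2mL}\right]\le\frac1{2L}.$$
With positive probability none of these events occurs, and then $\theta(A)\le4mL^{3/2}$. Replace $A$ by $A_B^{-1}A$ for any basis $B$. □

For $n=2m$, the least value of $\log(\Delta/\delta)$ in general position is therefore between $c_0\sqrt m$ and $O(m)$. The next proposition shows that Theorem 5.4 has the correct order. A better exponent in Theorem 6.1 would require information beyond the values of (5) on $K(1/2)$.

**Proposition 6.5** *For every even $n$, there is a real symmetric orthogonal matrix $R$ with trace zero and $\operatorname{osc}(R)=O(\sqrt n)$.*

**Proof**
Let $U$ be Haar distributed on $SO(n)$, let $A$ consist of its first $k=n/2$ rows, and let $R:=2A^TA-I$. The gradient of $f(x)-f(y)$ with respect to $R$ is $M(x)-M(y)$. By (7), $f(x)-f(y)$ is therefore an $O(\|x-y\|)$-Lipschitz function of $U$ in the Frobenius norm.

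By concentration of measure on $SO(n)$ [23, Chapter 5], the centered process $f(x)-\mathbb Ef(x)$ has increments of sub-Gaussian norm $O(\|x-y\|/\sqrt n)$. In the metric $\|x-y\|/\sqrt n$, the set $K(1/2)$ has diameter at most 1 and can be covered by $(3/t)^n$ balls of radius $t\le1$. Since $f(0)=0$, Dudley's inequality [23, Chapter 8] gives
$$\mathbb E\sup_{x\in K(1/2)}|f(x)-\mathbb Ef(x)|=O(\sqrt n).$$

By symmetry, $\mathbb E(\det A_B)^2=1/\binom nk$. So (5) and (6) give $|\log\mathbb E\exp f(x)|\le\log(n+1)$. Since $f(x)-\mathbb Ef(x)$ has sub-Gaussian norm $O(1)$, we have $\mathbb Ef(x)=\log\mathbb E\exp f(x)+O(1)$. Hence $\mathbb E\operatorname{osc}(R)=O(\sqrt n)$. □

### 6.3 Integer Data and Totally Unimodular Matrices

- **Integer data.** Here $\delta(A)\ge1$. Under the hypothesis of Theorem 6.1, some $m\times m$ subdeterminant therefore has absolute value at least $\exp(c_0\sqrt k)$.

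- **Totally unimodular matrices.** Suppose $A$ is connected and totally unimodular. Theorem 3.3 and [10, Proposition 2.14] give
$$\sqrt n\le\bar\chi(A)\le\sqrt{m(n-m)+1}.$$
Every tableau has entries in $\{0,\pm1\}$ and satisfies $\|T\|^2\le\|T\|_1\|T\|_\infty$. So some tableau has a row with $p$ nonzeros and a column with $q$ nonzeros such that $pq\ge n-1$. In particular, let $A$ be the node-arc incidence matrix, with one row deleted, of a loopless 2-connected graph with $n$ arcs. No scaling of the arcs brings $\bar\chi(A)$ below $\sqrt n$, and this value can be reached exactly for the series-parallel graphs.
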